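\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{How cusp kernels learn a hemisphere in high dimension:\\ one learning curve from polynomial to arbitrarily large training sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Paccolat, Spigler and Wyart predicted that a hard-margin support-vector classifier learns a flat interface from $p$ examples with test error $\epsilon\sim p^{-\beta}$, where $\beta=\frac{d-1+\xi}{3d-3+\xi}$, $d$ is the dimension and $\xi\in(0,2)$ is the exponent of the cusp of the kernel. Their argument takes $p\to\infty$ at fixed $d$, and the limit $p\propto d$ gives a different law. We compute the learning curve jointly in $p$ and $d$. The data are uniform on the sphere $\S^d$, the label is the sign of one coordinate, and the kernel has Taylor coefficients of order $m^{-1-\xi/2}$, as do the Laplace, rough Mat\'ern and power kernels.
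(i) For all $d\ge A$ and $p\ge d^A$, where $A$ depends only on the kernel, we prove an explicit formula for the expected test error. Its relative error vanishes as $d$ and $\log p/\log d$ grow, with no upper limit on $p$.
(ii) Throughout this range $\epsilon\,p^{\beta}$ lies between constant multiples of $d^{-(1+\xi)/6}$ and $d^{1/3}$. No curse of dimensionality is hidden in the prefactor or in the onset of the power law.
(iii) For the kernels named above, we obtain the sharp form of the curve as $d$ and $\log p/\log d$ diverge. It is a staircase when $\log p\ll d$, a log-periodic power law when $\log p\asymp d$, and $C_K\,d^{-(1+\xi)/6}p^{-\beta}$, with explicit $C_K$, when $\log p\gg d$.

\section{Introduction and related works}

A learning algorithm is often said to escape the curse of dimensionality if the exponent $\beta$ of its learning curve $\epsilon\sim p^{-\beta}$ stays away from zero in large dimension. Paccolat, Spigler and Wyart \cite{PSW} argued that support-vector classification (SVC) with an isotropic kernel does so on their stripe model, where the label depends on one coordinate and the two classes touch. For a kernel with a cusp $-\|x-x'\|^\xi$, a scaling argument supported by simulations gave
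\begin{equation}\label{eq:beta}
\beta=\frac{d-1+\xi}{3d-3+\xi},
\end{equation}
which tends to $1/3$ as $d\to\infty$.

The question behind that work is how many examples a task requires, and an exponent at fixed $d$ does not answer it. The derivation of \eqref{eq:beta} treats neighboring support vectors as close to each other, which happens only once $p$ is exponentially large in $d$. The prefactor is not determined and might be exponentially large as well. Moreover, a different exponent appears when $d\to\infty$ at fixed $p/d$ \cite{DOS}. The authors of \cite{PSW} concluded that the two limits do not commute. In a footnote they suggested a reason: the number of support vectors that influence a test point should grow with $d$. They also reported that the ratio of the test error to the fraction of support vectors decreases with $d$.

These points call for an estimate in which neither $p$ nor $d$ is sent to infinity first.

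\subsection{Our contribution}

We give such an estimate for a single interface, with data uniform on a sphere and a kernel satisfying assumption (K) of Section~\ref{sec:model}.

Theorem~\ref{th:main}, in Section~\ref{sec:main}, expresses the expected test error through the spectrum of the kernel \emph{restricted to the interface}. It holds for all $d\ge A$ and $p\ge d^A$, with an error term that is uniform in $p$. It also confirms the mechanism suggested in \cite{PSW}: near the interface, the decision function is a linear profile plus a small, nearly Gaussian sum of many contributions.

Section~\ref{sec:regimes} draws the consequences. Theorem~\ref{th:exp} shows that, in the same range, \eqref{eq:beta} is correct up to a factor polynomial in $d$. It is therefore the exact exponent in each fixed dimension $d\ge A$. The value $1/3$ is reached along \emph{every} path on which $d$ and $\log p/\log d$ diverge. Theorem~\ref{th:reg} gives the sharp shape of the curve along these paths, for kernels whose Taylor coefficients have an exact power-law equivalent. All proofs are in the appendices.

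\subsection{Related works}

{\it Classification:} The closest works are \cite{PSW} and the replica study of Dietrich, Opper and Sompolinsky \cite{DOS}. For a linear rule learned by a nonlinear kernel on the hypercube, the latter finds a fraction $(p/d)^{-1/3}$ of support vectors and an error $(p/d)^{-2/3}$, when $d\to\infty$ first. The triangular profile of the dual variables used below appears there. Cui et al.\ \cite{Cui} derive exponents for power-law spectra after replacing the features by Gaussian ones. Sharp rigorous results for non-quadratic losses are available in proportional limits \cite{MRSS} and, for random features, at $p\asymp d^2$ \cite{Wen}. Margin bounds, whose sharp form is given in \cite{HK}, hold for all $p$ and $d$, but give no lower bound for a given task. We know of no published proof of \eqref{eq:beta}, and of no sharp learning curve for a kernel classifier that is uniform from polynomial sample sizes to the fixed-dimension limit.

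{\it Regression:} Sums such as $N$ and $N_2$ below are familiar from mean-field theories of kernel regression \cite{Sollich,BCP}. Those theories have been proved for $p$ polynomial in $d$ \cite{GMMM,Mis}, and non-asymptotically under concentration hypotheses on the features \cite{CM,MS}. The value $\xi/d$ that we find for $N_2/N$ at very large $p$ agrees with the prediction of \cite{Mal} for the interpolation of noise.

{\it Methods:} We construct an approximate solution of the SVC problem and prove that it is close to the true one. The construction uses an equivalent kernel \cite{Sil} and a one-sided version of Gross's golfing scheme \cite{Gross}. We control interpolation by comparison with localized kernels, in the tradition of \cite{NW,Ball}. Our leave-one-out argument is related to the span bound \cite{VC}.

\section{Support vector classification and the single interface}\label{sec:model}

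\subsection{The data}
Points are uniform on the unit sphere $\S^d\subset\mathbb R^{d+1}$. We write $x=(t,\bar t\,u)$, with $\bar t=\sqrt{1-t^2}$ and $u\in\S^{d-1}$, and we identify $u$ with the point $(0,u)$ of the equator. The label is $y(x)=\operatorname{sign}t$. The coordinate $t$ has density $n_d(1-t^2)^{d/2-1}$, where
\[
n_d=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}=(1+o(1))\sqrt{\frac d{2\pi}} .
\]

\subsection{The kernels}
On the sphere, an isotropic kernel has the form $K(x,x')=h(x\cdot x')$. We take $h(v)=\sum_{m\ge0}h_mv^m$ independent of $d$, and assume that for some $\xi\in(0,2)$
\begin{equation}\tag{K}
0<\inf_{m\ge1}m^{1+\xi/2}h_m\le\sup_{m\ge1}m^{1+\xi/2}h_m<\infty .
\end{equation}
We say that (K$^+$) holds if, in addition, $m^{1+\xi/2}h_m$ has a limit $h_\infty$.

The power kernel $-\|x-x'\|^\xi=-(2-2v)^{\xi/2}$ is the large-bandwidth limit studied in \cite{PSW}. It satisfies (K$^+$) with $h_\infty/h_1=1/\Gamma(1-\xi/2)$. The Mat\'ern kernel of smoothness $\xi/2$ and fixed bandwidth, which is the Laplace kernel for $\xi=1$, also satisfies (K$^+$). Indeed, it is proportional to $\int_0^\infty e^{-a(1-v)}a^{-1-\xi/2}e^{-c/a}\,da$ for some $c>0$, so that $h_m\propto\frac1{m!}\int_0^\infty a^{m-1-\xi/2}e^{-a-c/a}\,da$.

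\subsection{Definition of margin SVC}
Let $\cH$ be the reproducing-kernel Hilbert space of $h-h_0$, which contains the constants. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be its norm and scalar product modulo constants. Given independent training points $x_1,\dots,x_p$ with labels $y_i$, the decision function $f$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $i$. When both labels occur, it is unique and
\[
f=f_0+\sum_i\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i\ge0,\qquad\sum_i\alpha_iy_i=0,\qquad\alpha_i\big(y_if(x_i)-1\big)=0,
\]
where $f_0$ is the bias. If only one label occurs, we take $f$ equal to that label. The test error is $\epsilon=\P(y(x)f(x)\le0)$, where the probability is over the training set and an independent point $x$.

Below, $C$ and $c$ are positive constants that depend only on $h$, and $a\asymp b$ means $cb\le a\le Cb$.

\section{A learning curve uniform in sample size and dimension}\label{sec:main}

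Let $\lambda_j$ be the eigenvalue of $K$ on the spherical harmonics of degree $j$ of the equator $\S^{d-1}$, for the uniform probability measure. Let $B_j$ be its multiplicity. For $\Delta>0$ set
\[
\zeta=\frac{h_1\Delta^2}6,\qquad\tau_0=1,\qquad\tau_j=\frac{\lambda_j}{\lambda_j+\zeta}\ \ (j\ge1),\qquad N=\sum_{j\ge0}B_j\tau_j,\qquad N_2=\sum_{j\ge0}B_j\tau_j^2 .
\]
We fix $\Delta$ by the equation
\begin{equation}\label{eq:sc}
\boxed{\,2n_d\,p\,\Delta=N\,}
\end{equation}
Its left side increases from $0$ to $\infty$ with $\Delta$ and its right side decreases, so it has exactly one solution. We put $q=N_2/N$ and $\kappa=N\zeta$.

\begin{theorem}\label{th:main}
Assume {\rm(K)}. There are constants $A,C$, depending only on $h$, such that for all $d\ge A$ and all $p\ge d^A$
\begin{equation}\label{eq:main}
\boxed{\ \epsilon=\frac1p\sqrt{\frac{NN_2}{6\pi}}\;(1+E)\ }\qquad\text{with}\qquad|E|\le Cq^{1/25},\qquad q\le C\Big(\frac1d+\frac{\log d}{\log p}\Big).
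\end{equation}
Moreover, at every point $x$ with $|t|\le8\Delta$ one has $f(x)=t/\Delta+g+\mathcal R$, where $\E\min(1,|\mathcal R|)\le Cq^{3/5}$ and the law of $g$ is within Wasserstein-1 distance $Cq$ of $\mathcal N(0,q/3)$.
\end{theorem}

\underline{Note 1}: The second statement identifies $\Delta$ as the half-width of the margin band. Equation~\eqref{eq:sc} then says that the number of training points in the band equals the effective dimension of the kernel on the interface.

\underline{Note 2}: The ratio of the test error to the mass of the band is asymptotically $\sqrt{q/6\pi}$. This ratio is treated as a constant in the scaling argument of \cite{PSW}. It becomes $\sqrt{\xi/(6\pi d)}$ in regime (iii) of Theorem~\ref{th:reg}, and it oscillates with $p$ in the other two regimes.

\medskip
{\bf Interpretation:} The following heuristic picture guides the proof. The profile $t/\Delta$ has squared norm about $1/(h_1\Delta^2)$. A training point at height $|t|=s\Delta$ needs, in addition, a spike of amplitude $y(1-s)_+$ to reach the margin. Among $N$ such points, a unit spike has squared norm about $1/\kappa$. Minimizing $1/(h_1\Delta^2)+N/(3\kappa)$ with $N\propto\Delta$ gives $\kappa/N=h_1\Delta^2/6$. Each spike has a weak tail, described by the equivalent kernel
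\begin{equation}\label{eq:L}
L(v)=\frac1N\sum_{j\ge0}B_j\tau_jQ_j(v),
\end{equation}
where $Q_j$ is the Gegenbauer polynomial of $\S^{d-1}$ with $Q_j(1)=1$. At a test point, these tails add up with random signs to a Gaussian variable $g$ of variance $q/3$. An error occurs when $s<-yg$, whence $\epsilon\approx(N/p)\,\E g_+$.

The difficulty is uniformity in $p$. As $p\to\infty$ at fixed $d$, the sample contains pairs that are arbitrarily tight, and holes that are arbitrarily large, relative to the typical spacing. The usual operator-norm approximations of the Gram matrix then fail. We rely instead on moment bounds and on constructions in which a rare defect has only a local cost.

\section{From polynomial to super-exponential training sets}\label{sec:regimes}

\begin{theorem}\label{th:exp}
Assume {\rm(K)} and let $\beta$ be given by \eqref{eq:beta}. There is $A$, depending only on $h$, such that for all $d\ge A$ and $p\ge d^A$
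\[
c\,d^{-(1+\xi)/6}\,p^{-\beta}\le\epsilon\le C\,d^{1/3}\,p^{-\beta}.
\]
In particular, $-\log\epsilon/\log p\to1/3$ whenever $d\to\infty$ and $\log p/\log d\to\infty$.
\end{theorem}

To describe the prefactor, let $k$ be the largest degree with $\lambda_k\ge\zeta$. Put
\[
\omega=\log\Big(1+\frac dk\Big),\qquad\Psi(z)=\frac{e^z}{(1+e^z)^2},\qquad\Theta=\omega\sum_{j\in\mathbb Z}\Psi\Big(\log\frac{\lambda_k}\zeta+j\omega\Big).
\]
We write $a\simeq b$ if $a/b\to1$.

\begin{theorem}\label{th:reg}
Assume {\rm(K$^+$)}. Along any sequence with $d\to\infty$ and $\log p/\log d\to\infty$,
\begin{equation}\label{eq:closed}
\epsilon\simeq\left(\frac{\xi\,(2k+d)\,\Theta}{12\pi\,k(k+d)\,\omega}\right)^{1/2}\left(\frac{24\,h_\infty\,d}{\pi\,\xi\,h_1\,p}\right)^{1/3}\Big(k\big(1+\tfrac kd\big)\Big)^{-\xi/6}.
\end{equation}
There are three regimes.
\begin{enumerate}
\item[(i)] If $\log p/d\to0$, then
\[
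\epsilon^2\simeq\frac{\xi\,d}{\pi^2h_1k}\sum_{j\in\{k,k+1\}}\frac{\lambda_j\,\zeta^2}{(\lambda_j+\zeta)^2}.
\]
\item[(ii)] If $\log p/d\to\Lambda\in(0,\infty)$, then $k/d\to z$, where $(1+z)\log(1+z)-z\log z=\frac23\Lambda$. Thus \eqref{eq:closed} is asymptotic to a constant, depending on $\Lambda$ and $h$, times $\sqrt\Theta\,d^{-(1+\xi)/6}p^{-1/3}$.
\item[(iii)] If $\log p/d\to\infty$, then
\[
\boxed{\ \epsilon\simeq C_K\,d^{-\frac{1+\xi}6}\,p^{-\frac{d-1+\xi}{3d-3+\xi}}\ }\qquad\text{with}\qquad C_K=\sqrt{\frac\xi{6\pi}}\left(\frac{24\,e^\xi\,h_\infty}{\pi\,\xi\,h_1}\right)^{1/3}.
\]
\end{enumerate}
\end{theorem}

For the kernel $-\|x-x'\|$, regime (iii) reads $\epsilon\simeq C_Kd^{-1/3}p^{-d/(3d-2)}$ with $C_K\approx0.523$. The prefactor \emph{decreases} with the dimension.

\medskip
{\bf Interpretation:} While $k$ stays fixed, $\zeta$ is asymptotically proportional to $p^{-2/3}$. In regime (i), the term $j=k$ therefore produces a decay $\epsilon\propto p^{-2/3}$, which is the exponent of \cite{DOS}. The term $j=k+1$ then produces a plateau. The two stretches have about the same length in $\log p$, so the mean slope is $1/3$. The exponents found in the two limits are thus the local slope and the mean slope of one curve.

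The steps fade as $k$ approaches $d$. By Poisson summation,
\begin{equation}\label{eq:poisson}
\Theta=1+2\sum_{l\ge1}\frac{2\pi^2l/\omega}{\sinh(2\pi^2l/\omega)}\cos\Big(\frac{2\pi l}\omega\log\frac{\lambda_k}\zeta\Big),
\end{equation}
so $|\Theta-1|<0.01$ as soon as $d\le10k$. This may explain why simulations in moderate dimension show clean power laws, although our constants are not explicit enough to cover those sizes.

\section{Conclusion}

For one flat interface on a high-dimensional sphere and a cusp kernel, a single scalar equation determines the learning curve of margin SVC from $p=d^A$ to $p=\infty$. The exponent of \cite{PSW} holds, up to polynomial factors in $d$, long before the geometric picture behind it applies.

We have not treated $p<d^A$ or small $d$, and we have not optimized $A$ or the exponent $1/25$. The proof uses the rotation and reflection symmetries of the interface. It would be interesting to know whether \eqref{eq:sc} and \eqref{eq:main} extend to Gaussian data and to curved or multiple interfaces, once $1/h_1$ is replaced by the squared norm of the appropriate smooth profile.

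\begin{thebibliography}{99}
\bibitem{PSW} J. Paccolat, S. Spigler, M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754.
\bibitem{DOS} R. Dietrich, M. Opper, H. Sompolinsky. Statistical mechanics of support vector networks. \emph{Phys. Rev. Lett.} 82, 1999.
\bibitem{Cui} H. Cui, B. Loureiro, F. Krzakala, L. Zdeborov\'a. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655.
\bibitem{MRSS} A. Montanari, F. Ruan, B. Saeed, Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.
\bibitem{Wen} G. Wen, H. Hu, Y. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.
\bibitem{HK} S. Hanneke, A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
\bibitem{Sollich} P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. \emph{Neural Comput.} 14, 2002.
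\bibitem{BCP} B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{Mis} T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
\bibitem{CM} C. Cheng, A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024.
\bibitem{MS} T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
\bibitem{Mal} N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem{Sil} B. Silverman. Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12, 1984.
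\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{NW} F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory} 64, 1991.
\bibitem{Ball} K. Ball. Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory} 68, 1992.
\bibitem{VC} V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Comput.} 12, 2000.
\bibitem{MV} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
\bibitem{CGS} L. Chen, L. Goldstein, Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\end{thebibliography}

\appendix

\section{Spectral estimates}

Throughout the appendices, $d\ge A$ and $p\ge d^A$. We enlarge $A$ finitely many times, and the constants $C,c$ do not depend on it. We set
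\[
\nu=\xi/2,\qquad\theta=\xi/100,\qquad\iota=\frac1k+\frac1d,\qquad D_j=\sum_{i\le j}B_i,\qquad T_j=\sum_{i\ge j}B_i\lambda_i .
\]
The uniform probability measure on $\S^{d-1}$ is $du$, its $L^2$ norm is $\|\cdot\|_2$, and $\Pi_j$ projects on harmonics of degree at most $j$. Let $V$ be the scalar product of two independent uniform points of $\S^{d-1}$. Then $|Q_j|\le1$ and $\E Q_j(V)^2=1/B_j$, so that
\[
|L|\le L(1)=1,\qquad N\,\E L(V)=1,\qquad N\,\E L(V)^2=q .
\]
The variable $1-V^2$ has the law Beta$(\frac{d-1}2,\frac12)$, which stochastically dominates Beta$(\frac{d-1}2,1)$. Hence
\begin{equation}\label{eq:cap}
\P(1-V^2\le r^2)\le r^{d-1},\qquad\text{and in particular}\qquad\E(1-|V|)^{-6}\le C .
\end{equation}
Finally, \eqref{eq:sc} can be written as
\begin{equation}\label{eq:cubic}
N^3=24\,n_d^2\,p^2\kappa/h_1 .
\end{equation}

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item[(a)] $k\ge c\log p/\log d$, $\ \kappa\asymp T_k\asymp k^{-\nu}(1+k/d)^{-\nu}$, $\ cD_k\le N\le CdD_k$, and $N^{1/(d-1)}\asymp1+k/d$.
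\item[(b)] $q\asymp\iota\,(\zeta/\lambda_k+\lambda_{k+1}/\zeta)$, and $c/d\le q\le C\iota$.
\item[(c)] For every $M\in[1,N]$ there is $j\ge0$ with $D_j\le M$ and $T_{j+1}\le C\kappa(N/M)^\theta$.
\item[(d)] $p^{1/2}\le N\le p^{3/4}$ and $\kappa\ge cp^{-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each monomial $v^m$ is a nonnegative combination of $Q_0,\dots,Q_m$. So (K) gives $\lambda_j\asymp\lambda^0_j$ for $j\ge1$, where the superscript $0$ refers to the kernel $-(1-v)^\nu$. For that kernel, Rodrigues' formula gives, in Pochhammer notation,
\[
\lambda_j^0=\E(1-V)^\nu\,\frac{\nu\,(1-\nu)_{j-1}}{(d-1+\nu)_j},\qquad\text{so that}\qquad\frac{\lambda^0_{j+1}}{\lambda^0_j}=\frac{j-\nu}{j+d-1+\nu}.
\]
Here $\E(1-V)^\nu\to1$ as $d\to\infty$. With $B_j=\frac{2j+d-2}{j+d-2}\frac{(d-1)_j}{j!}$, one checks by taking differences that
\begin{equation}\label{eq:tel}
T_j^0=\E(1-V)^\nu\frac{(1-\nu)_{j-1}(d-1)_{j-1}}{(j-1)!\,(d-1+\nu)_{j-1}},\qquad\frac{B_j\lambda_j^0}{T_j^0}=\frac{\nu(2j+d-2)}{j(j+d-2+\nu)},\qquad\sum_{i\ge j}\lambda_i^0=\lambda_j^0\,\frac{j+d-2+\nu}{d-2+2\nu}.
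\end{equation}
Thus $T_j\asymp j^{-\nu}(1+j/d)^{-\nu}$ and $B_j\lambda_j\asymp T_j/j$. We also have
\begin{equation}\label{eq:D}
D_j\asymp\binom{j+d-1}{d-1}\asymp\Big(1+\frac jd\Big)B_j,\qquad\frac{D_{j+1}}{D_j}\ge1+\frac{d-2}{j+1}.
\end{equation}

(a) From $N\le1+C/\zeta$ and \eqref{eq:sc} we get $\zeta\le Cp^{-2/3}$. As $\lambda_j\ge(Cd)^{-j}$, the degree $k$ exists and is at least $c\log p/\log d$. Since $\lambda_j^0$ decreases, $\tau_j\asymp1$ for $j\le k$ and $\tau_j\asymp\lambda_j/\zeta$ for $j>k$. Also $D_k\asymp\iota T_k/\lambda_k$. Hence $N\asymp D_k+T_{k+1}/\zeta\asymp T_k/\zeta$, and $D_k/N\asymp\iota\zeta/\lambda_k$. The last quantity is at most $\iota$ and at least $\iota\lambda_{k+1}/\lambda_k\ge c/d$. The estimate of $N^{1/(d-1)}$ follows from \eqref{eq:D}.

(b) We have $q\asymp D_k/N+(N\zeta^2)^{-1}\sum_{j>k}B_j\lambda_j^2$. The second term is at most
\begin{equation}\label{eq:upper}
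\frac C{k\zeta}\sum_{j>k}\lambda_j\asymp\iota\,\frac{\lambda_{k+1}}\zeta .
\end{equation}
If $k\le d$, the summand $j=k+1$ already has this order. If $k>d$, then $\lambda_{k+1}\asymp\zeta\asymp\lambda_k$, and $D_k/N$ has this order.

(c) For large $d$ and all $j\ge1$, we have $T^0_j/T^0_{j+1}\le1+C/(j+1)\le(D_{j+1}/D_j)^\theta$. Take the largest $j$ with $D_j\le M$. If $j+1\ge k$, then $T_{j+1}\le T_k$. Otherwise $T_{j+1}\le CT_k(D_k/D_{j+1})^\theta\le C\kappa(N/M)^\theta$.

(d) Taking $M=1$ in (c) gives $cN^{-\theta}\le\kappa\le C$. Insert this in \eqref{eq:cubic}.
\end{proof}

The bound on $q$ in Theorem~\ref{th:main} follows from (a) and (b). In particular, $q$ is as small as we wish when $A$ is large. The next lemma says that no single training point has much influence on a typical test point.

\begin{lemma}\label{lem:third}
$N\,\E|L(V)|^3\le Cd^{-10}$.
\end{lemma}

\begin{proof}
By \eqref{eq:D}, the degrees $j<k/2$ contribute at most $CD_{\lfloor k/2\rfloor}/D_k\le C(\frac k{k+d-2})^{k/2}\le d^{-10}$ to $|L|$. We show that $|Q_j(V)|\le d^{-10}$ for all $j\ge k/2$, outside an event of probability at most $d^{-10}/N$. The lemma then follows from $|L|\le1$ and $N\E L^2\le1$.

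Suppose first that $k<\sqrt d$. Then $\log N\le C\sqrt d\log d$, while $\P(|V|>d^{-1/5})\le2e^{-d^{3/5}/2}$. Laplace's formula reads $Q_j(v)=\E(v+i\sqrt{1-v^2}\,V')^j$, where $V'$ is a coordinate of a uniform point of $\S^{d-2}$. For $|v|\le d^{-1/5}$ and $j\ge j_0=\lceil k/2\rceil$, it gives
\[
|Q_j(v)|\le\big(d^{-1/5}+C\sqrt{j_0/d}\big)^{j_0}\le d^{-10}.
\]

Suppose now that $k\ge\sqrt d$. Put $n=d-2$ and $r=j/(j+n)$. The coefficient of $z^j$ in the series $[(1-ze^{i\vartheta})(1-ze^{-i\vartheta})]^{-n/2}$ is $(1-r)\binom{j+n}jQ_j(\cos\vartheta)$. On the circle $|z|=r$, let $P$ be the modulus of the bracket. The mean of $1/P$ is at most $1/(1-r)$, by Cauchy--Schwarz. Also
\[
P\ge(1-r)\sqrt{(1-r)^2+r\sin^2\vartheta},
\]
because $|1-re^{i\phi}|^2=(1-r)^2+4r\sin^2(\phi/2)$ and $|\sin\vartheta|\le|\sin\frac{\phi+\vartheta}2|+|\sin\frac{\phi-\vartheta}2|$. Cauchy's formula therefore gives
\[
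|Q_j(\cos\vartheta)|\le\frac{(1+X)^{-(n-2)/4}}{\binom{j+n}jr^j(1-r)^n}\le C\sqrt d\,(1+X)^{-(n-2)/4},\qquad X=\frac{j(j+n)}{n^2}\sin^2\vartheta .
\]
Here we used that the denominator is the largest atom of a binomial law of variance at most $n$. Write $V=\cos\vartheta$. By \eqref{eq:cap}, $\sin\vartheta\ge\frac12N^{-1/(d-1)}\ge cd/(k+d)$ except with probability $2^{1-d}/N$. In that case $X\ge ck/(k+d)$ for all $j\ge k/2$, and $|Q_j|\le C\sqrt d\,e^{-c\min(k,d)}\le d^{-10}$.
\end{proof}

\section{Geometry of the band}

For a signed measure $\mu$ of zero mass, write $K\mu=\int K(\cdot,x)\,d\mu(x)$ and $\|\mu\|_K^2=\iint K\,d\mu\,d\mu$. Then $\langle K\mu,e\rangle=\int e\,d\mu$ for $e\in\cH$, and $\|\mu\|_K=\sup_{\|e\|\le1}\int e\,d\mu$.

We measure the height of a point by
\[
s(x)=\frac pN\,\P(|t'|\le|t|),
\]
where $t'$ is the first coordinate of a uniform point. For uniform $x$, the variables $s,y,u$ are independent, and $s$ is uniform on $[0,p/N]$. We call a point \emph{core} if $s\le\frac12$, \emph{near} if $s\le8$, and \emph{far} if $s>8$.

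The density of $|t'|$ decreases from $2n_d$, so $s\Delta\le|t|\le sN/p$. For near points, the formula for this density gives $|t|=s\Delta(1+O(1/d))$. By (K), $h(1)-h(\bar t\,)\le C|t|^\xi\le C|t|^{\xi/4}$. With Lemma~\ref{lem:spec}(d), we obtain for every $x$
\begin{equation}\label{eq:flat}
\|\delta_x-\delta_u\|_K^2=2\big(h(1)-h(\bar t\,)\big)\le d^{-10}\kappa\,(1+s)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:trace}
Let $e\in\cH$ and $e_t(u)=e(t,\bar tu)$. For $|t|\le\frac12$,
\[
\|e_t-e_0\|_2\le C|t|\,\|e\|,\qquad\|e_t+e_{-t}-2e_0\|_2\le Ct^2\|e\| .
\]
\end{lemma}

\begin{proof}
Pair the two functions with $\varphi\in L^2(du)$. The resulting measures have squared $K$-norms $\iint\varphi(u)\varphi(u')k_i(u\cdot u')\,du\,du'\le\|\varphi\|_2^2\,\E|k_i(V)|$, where
\[
k_1=h(t^2+\bar t^2v)-2h(\bar tv)+h(v),\qquad k_2=2h(t^2+\bar t^2v)+2h(-t^2+\bar t^2v)-8h(\bar tv)+4h(v).
\]
As functions of $t^2$, both vanish at $0$, and so does the derivative of $k_2$. Every argument $v'$ of $h$ satisfies $1-|v'|\ge\frac34(1-|v|)$, and $|h^{(j)}(v')|\le C(1-|v'|)^{-j}$ for $1\le j\le3$. Taylor's formula and \eqref{eq:cap} give $\E|k_1(V)|\le Ct^2$ and $\E|k_2(V)|\le Ct^4$.
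\end{proof}

Put $b(x)=y(1-s)_+$, and define the smooth profile $F=\frac p\kappa\,\E_{x'}[b(x')K(\cdot,x')]$.

\begin{lemma}\label{lem:F}
We have $yF(x)\ge s$ for all $x$, and $F(x)=ys+O(1/d)$ for near $x$.
\end{lemma}

\begin{proof}
By symmetry take $t\ge0$. Let $t'>0$ correspond to the height $s'$. Then
\[
F(x)=\frac1\zeta\int_0^1(1-s')\,\tfrac12\,\E\big[h(tt'+\bar t\,\bar t'V)-h(-tt'+\bar t\,\bar t'V)\big]\,ds' .
\]
All moments of $V$ are nonnegative, so each monomial of $h$ contributes a nonnegative amount. The linear one contributes at least $h_1t\Delta/(6\zeta)=t/\Delta\ge s$.

For near $x$, the half-difference is $tt'$ times an average of $\E h'(a+\bar t\,\bar t'V)$ over $|a|\le tt'$. Now $h'(v)=h_1+2h_2v+O(v^2(1-|v|)^{-3})$, and $1-|a+\bar t\,\bar t'V|\ge\bar t\,\bar t'(1-|V|)$. By \eqref{eq:cap} and Cauchy--Schwarz, the average is $h_1+O(1/d)$.
\end{proof}

We extend the equivalent kernel to $\S^d$ by $L_u=\frac1N+\frac1\kappa K\big(\delta_u-NL(u\cdot u')\,du'\big)$. Thus
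\begin{equation}\label{eq:repro}
\kappa\langle L_u,e\rangle=e(u)-N\int L(u\cdot u')\,e(u')\,du'\qquad(e\in\cH).
\end{equation}
At $x=(t,\bar tu')$ we have $L_u(x)=L^t(u\cdot u')$, where $L^t=\frac1N\sum_jB_j\tau_jm_j(t)Q_j$. Here $m_0=1$, and for $j\ge1$ the number $m_j(t)\lambda_j$ is the $j$-th eigenvalue of $h(\bar t\,\cdot)$. Expanding $h$ in monomials shows that $0\le m_j\le1$. In particular $L^0=L$, and for all $t$
\begin{equation}\label{eq:Lt}
|L^t|\le1,\qquad N\,\E L^t(V)^2\le q .
\end{equation}
Since $\tau_j/N\le\lambda_j/\kappa$, we also have $N\E(L-L^t)^2\le1-L^t(1)\le(h(1)-h(\bar t\,))/\kappa$. By \eqref{eq:flat} and Lemma~\ref{lem:third}, at near heights
\begin{equation}\label{eq:Lnear}
1-L^t(1)+N\,\E(L-L^t)^2+N\,\E|L^t|^3\le Cd^{-10}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $1\le M\le N$ and $S\ge1$, and let $x_1,\dots,x_m$ be any points of height at most $S$. There is an orthogonal projector $P$ of $\mathbb R^m$, whose rows sum to zero, such that $\operatorname{rank}(I-P)\le M$ and
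\[
\sum_i\Big\|\sum_lP_{il}\delta_{x_l}\Big\|_K^2\le Cm\kappa\big[(N/M)^\theta+S^{1/2}\big].
\]
\end{lemma}

\begin{proof}
Take $j$ from Lemma~\ref{lem:spec}(c), and let $P$ project on $\{c:\sum_lc_l\Pi_j\delta_{u_l}=0\}$. In the sum we may replace $\delta_{x_l}$ by $\delta_{x_l}-\Pi_j\delta_{u_l}$. As $P$ is a projector, the sum is at most $\sum_l\|\delta_{x_l}-\Pi_j\delta_{u_l}\|_K^2\le\sum_l(2T_{j+1}+2\|\delta_{x_l}-\delta_{u_l}\|_K^2)$. Now use \eqref{eq:flat}.
\end{proof}

\section{The trial function}

Let $G=\lceil q^{-1/3}\rceil$. Split the indices $1,\dots,p$ into groups $I_\gamma$, $\gamma\in\mathbb Z/G\mathbb Z$, whose sizes differ by at most one. Put $\eta_\gamma=|I_\gamma|/p$ and $b_i=b(x_i)$. Define
\[
g=\sum_ib_iL_{u_i},\qquad w_\gamma=\sum_{\gamma'\notin\{\gamma,\gamma+1\}}\frac1{1-\eta_{\gamma'}-\eta_{\gamma'-1}}\sum_{i\in I_{\gamma'}}b_iL_{u_i}.
\]
The weights are chosen so that $\sum_\gamma\eta_\gamma w_\gamma=g$. Let $\bar w_\gamma$ be $w_\gamma$ clipped to $[-\frac12,\frac12]$. For $i\in I_\gamma$ set
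\[
a_i=y_i\big(1-s_i-y_i\bar w_\gamma(u_i)\big)_+ .
\]
The trial function is
\[
\tilde f=F+g+r,\qquad r=\sum_\gamma r_\gamma,\qquad r_\gamma=\sum_{i\in I_\gamma}\Big\{(a_i-b_i)L_{u_i}+\frac Np\int\bar w_\gamma(u)L_u\,du\Big\}.
\]
For $|w|\le1$ one has $\frac12\sum_{y=\pm1}\int_0^\infty y(1-s-yw)_+\,ds=-w$. Hence, conditionally on the points outside $I_\gamma$, the terms of $r_\gamma$ are independent and centered. Neither $w_\gamma$ nor $r_\gamma$ depends on the points of $I_{\gamma+1}$.

The residuals of $\tilde f$ at the training points are
\[
\rho_i=\begin{cases}y_is_i+\bar w_\gamma(u_i)+a_i-\tilde f(x_i)&\text{if $x_i$ is near and $i\in I_\gamma$},\\ y_i\big(s_i/2-y_i\tilde f(x_i)\big)_+&\text{if $x_i$ is far}.\end{cases}
\]
For a near point, $y_i(\tilde f(x_i)+\rho_i)=\max(1,s_i+y_i\bar w_\gamma(u_i))$. This equals $1$ if $a_i\neq0$ or if $x_i$ is core.

We use Rosenthal's inequality: for independent centered $X_i$ and $2\le n\le6$,
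\[
\E\Big|\sum X_i\Big|^n\le C\Big(\sum\E X_i^2\Big)^{n/2}+C\sum\E|X_i|^n .
\]
With Lemma~\ref{lem:third} and $q\ge c/d$, it gives at every point $u$ of the equator
\begin{equation}\label{eq:w}
\E|g(u)|^n+\E|w_\gamma(u)|^n\le Cq^{n/2},\qquad\E|w_\gamma(u)-\bar w_\gamma(u)|^n\le Cq^3 .
\end{equation}
The same bounds hold if one term is deleted from the sums.

\begin{lemma}\label{lem:mom}
Let $2\le n\le6$.
\begin{enumerate}
\item[(a)] For every deterministic $x$, $\E|r_\gamma(x)|^n\le Cq^{1+n/2}/G$ and $\E|r(x)|^n\le Cq^{5/3}$.
\item[(b)] If $x_i$ is near, then $\E[|\rho_i|^n\mid x_i]\le Cq^{4/3}$.
\item[(c)] If $x_i$ is far and $Y_i=g(x_i)+r(x_i)$, then $|\rho_i|\le(|Y_i|-s_i/2)_+$ and $\E[Y_i^6\,\1_{|Y_i|>4}\mid x_i]\le Cq^{5/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $l\in I_\gamma$ we have $|a_l-b_l|\le|\bar w_\gamma(u_l)|\,\1_{s_l\le3/2}$. So the conditional $n$-th absolute moments of the terms of $r_\gamma(x)$ add up to at most
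\[
U_n=\frac{CN}G\int|\bar w_\gamma(u)|^nL_u(x)^2\,du .
\]
By H\"older's inequality and \eqref{eq:Lt}, $U_2^{n/2}\le CU_n$. Hence $\E|r_\gamma(x)|^n\le C\,\E U_n\le Cq^{1+n/2}/G$. Minkowski's inequality gives $\E|r(x)|^n\le CG^{n-1}q^{1+n/2}\le Cq^{5/3}$.

Now condition on $x_i$, and let $g',r'$ be $g,r$ with the $i$-th term deleted. The bound just proved also holds for $r'(x_i)$. If $x_i$ is far, then $b_i=0$ and the proof is unchanged. If $x_i$ is near, it changes each $w_\gamma(u)$ by at most $2|L(u_i\cdot u)|$. By \eqref{eq:Lnear}, this adds at most $Cd^{-10}/G$ to the bound on $\E U_n$.

(b) Let $i\in I_\gamma$. Lemma~\ref{lem:F} and \eqref{eq:Lnear} give
\[
\tilde f(x_i)=y_is_i+a_i+g'(x_i)+r'(x_i)+O(1/d).
\]
The difference $g'(x_i)-w_\gamma(u_i)$ is a sum of independent, centered, bounded terms. Their total variance is at most $C(q/G+d^{-10})\le Cq^{4/3}$, so its $n$-th moment is at most $Cq^{4/3}$. Conclude with \eqref{eq:w}.

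(c) The first claim follows from $yF\ge s$. For the second, $Y_i=g'(x_i)+r'(x_i)+O(N/p)$. The terms of $g'(x_i)$ are bounded by $1$ and have total variance at most $q/3$. Bennett's inequality gives $\P(|g'(x_i)|>z\mid x_i)\le2q^z$ for $z\ge1$. Finally, if $|Y_i|>4$, then $|Y_i|\le2\max(|g'|\1_{|g'|>2},|Y_i-g'|)$.
\end{proof}

\section{Correcting the residuals}

\emph{(i) A good event.} By Lemma~\ref{lem:spec} and \eqref{eq:D}, there is an integer $C_1$ such that $\log p\le C_1k\log(d/k)$ whenever $k\le d/2$. Put $c_0=(16C_1)^{-2}$. If $k\le c_0d$, the even integer $m=16C_1k$ satisfies $\E(x_1\cdot x_2)^m\le(m/d)^{m/2}\le p^{-4}$.

Let $\cG$ be the event that each label occurs at least $N/16$ times among the core points and, in the case $k\le c_0d$, that $\sum_{i\ne l}(x_i\cdot x_l)^m\le\frac12$. The inequalities of Chernoff and Markov give $\P(\cG^c)\le Cp^{-2}$.

\begin{lemma}\label{lem:corr}
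On $\cG$ there is $\chi\in\cH$ such that $\chi(x_i)=\rho_i$ at all near training points, $y_i(\tilde f+\chi)(x_i)\ge s_i/4$ at all far ones, and
\[
\E\big[\1_\cG\|\chi\|^2\big]\le Cq^{1.3}N/\kappa .
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the smallest power of two that is at least $\max(8,s_i,8|\rho_i|)$. We construct $\chi$ so that
\begin{equation}\label{eq:cost}
\|\chi\|^2\le\frac C\kappa\sum_i\rho_i^2S_iW_i,\qquad\text{where}\qquad\E[W_i^{40}\mid x_i]\le C .
\end{equation}
This suffices. For near $x_i$, we have $\rho_i^2S_i\le C(\rho_i^2+|\rho_i|^3)$. H\"older's inequality and Lemma~\ref{lem:mom}(b) bound the conditional mean of the $i$-th term by $C(q^{4/3})^{39/40}=Cq^{1.3}$. For far $x_i$, we have $\rho_i^2S_i\le16|Y_i|^3\1_{|Y_i|>s_i/2}$, and Lemma~\ref{lem:mom}(c) gives the bound $C(s_i^{-2}q^{5/3})^{39/40}$. Summing over $i$ amounts to integrating these bounds against $N\,ds$.

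\emph{(ii) The case $k\le c_0d$.} On $\cG$, each matrix $((x_i\cdot x_l)^{m'})_{il}$ with $m'\ge m$ is at least $\frac12I$. So the Gram matrix of $h-h_0$ is at least $\frac12\sum_{m'\ge m}h_{m'}I\succeq c\kappa I$. Let $\chi$ be the minimum-norm interpolant of all the $\rho_i$. Then \eqref{eq:cost} holds with $W_i=1$.

\emph{(iii) The case $k>c_0d$: localized kernels.} On $\mathbb R^{d+1}$, let $\phi(z)=(1-4|z|^2)_+^d$ and $\Omega=\phi*\phi/\int\phi^2$. The function $\Omega$ is radial and positive definite. It vanishes for $|z|\ge1$ and satisfies $0\le\Omega\le\Omega(0)=1$. A Beta integral gives $\int|\nabla\phi|^2\le Cd^2\int\phi^2$, so
\[
1-\Omega(z)\le\frac{|z|^2\int|\nabla\phi|^2}{2(d+1)\int\phi^2}\le Cd\,|z|^2 .
\]
Consequently $\int_0^\infty(1-\Omega(z/\ell))\ell^{\xi-1}d\ell=A_d|z|^\xi$ with $A_d\le Cd^\nu$. Write $\Omega_\ell(x,x')=\Omega((x-x')/\ell)$. By (K), $K$ dominates a multiple of the power kernel. So every $\mu$ of zero mass satisfies
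\begin{equation}\label{eq:mix}
\|\mu\|_K^2\ge c\,d^{-\nu}\int_0^\infty\|\mu\|^2_{\Omega_\ell}\,\ell^{\xi-1}d\ell .
\end{equation}

\emph{(iv) Construction.} Define
\[
\ell_i(S)=\tfrac12\min\big(\{1\}\cup\{|x_i-x_l|:l\ne i,\ s_l\le S\}\big),\qquad\ell_i=\ell_i(S_i),
\]
\[
\chi=\sum_i\rho_i\phi_i,\qquad\phi_i=\xi\,\ell_i^{-\xi}\int_0^{\ell_i}\Omega_\ell(\cdot,x_i)\,\ell^{\xi-1}d\ell .
\]
Then $0\le\phi_i\le\phi_i(x_i)=1$, and $\phi_i$ vanishes at distance $\ell_i$ or more from $x_i$. Two bumps with the same value of $S_i$ are never nonzero at the same point. For $l\neq i$, $\phi_i(x_l)\ne0$ requires $S_i<s_l$. Hence $\chi(x_l)=\rho_l$ at near points. At far points, $|\chi(x_l)-\rho_l|$ is at most the sum of $S/8$ over the powers of two $S<s_l$, which is at most $s_l/4$. The required constraints follow.

\emph{(v) The norm.} Any two training points satisfy $|x_i-x_l|\ge\min(\ell_i,\ell_l)$. So the measure $\mu_\ell=\sum_{i:\ell_i\ge\ell}\xi\rho_i\ell_i^{-\xi}\delta_{x_i}$ has $\|\mu_\ell\|^2_{\Omega_\ell}=\sum_{i:\ell_i\ge\ell}\xi^2\rho_i^2\ell_i^{-2\xi}$. For $\mu$ of zero mass, $\int\chi\,d\mu=\int\langle\mu,\mu_\ell\rangle_{\Omega_\ell}\ell^{\xi-1}d\ell$. By Cauchy--Schwarz, \eqref{eq:mix} and duality, $\chi\in\cH$ and
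\[
\|\chi\|^2\le Cd^\nu\sum_i\rho_i^2\ell_i^{-\xi}.
\]
This is the inequality in \eqref{eq:cost}, with $W_i=\kappa d^\nu\sum_SS^{-1}\ell_i(S)^{-\xi}$. The sum runs over the powers of two $S\ge\max(8,s_i)$.

For such $S$, we claim that $\P(\ell_i(S)\le\ell\mid x_i)\le2SN(6\ell)^{d-1}$. If $|t_i|\le\frac12$, then $|u_l-u_i|\le3|x_l-x_i|$. The claim follows from \eqref{eq:cap}, the independence of $s_l$ and $u_l$, and a union bound. If $|t_i|>\frac12$, then $p\le2SN$, and we use the analogue of \eqref{eq:cap} on $\S^d$.

The conditional $L^{40}$ norm of $\ell_i(S)^{-\xi}$ is therefore at most $C(SN)^{\xi/(d-1)}$. That of $W_i$ is at most $C\kappa d^\nu N^{\xi/(d-1)}$, which is bounded by Lemma~\ref{lem:spec}(a) because $k>c_0d$.
\end{proof}

\section{The trial function is close to the SVC solution}

The trial function is not a combination of kernels centered at training points. The next lemma lets us replace the extra terms by such a combination, with coefficients of the admissible sign.

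\begin{lemma}[one-sided quadrature]\label{lem:quad}
Let $\varphi\in L^2(du)$ be independent of the points of one group $I$. On $\cG$ there are numbers $c_i$, supported on core points, with $y_ic_i\ge0$, such that $\mu=\varphi\,du-\sum_ic_i\delta_{x_i}$ has zero mass and
\[
\E\big[\1_\cG\|\mu\|_K^2\big]\le C\,G^{1+\theta}\,\frac\kappa N\,\E\|\varphi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Choose disjoint batches in $I$ of sizes $\lfloor2^{-l}|I|\rfloor$, for $l=1,\dots,J$. Let $M_l$ be the expected number of core points in batch $l$, and let $J$ be the last index with $M_J\ge32$. Then $M_l\asymp2^{-l}N/G$ and $2^J\asymp N/G$. By Lemma~\ref{lem:spec}(c), choose $j_l$ with $D_{j_l}\le M_l/32$ and $T_{j_l+1}\le C\kappa(2^lG)^\theta$.

Start from $\varphi_1=\varphi$. Given $\varphi_l$, set for $i$ in batch $l$
\[
c_i=\frac2{M_l}\,\varphi_l(u_i)\,\1\{s_i\le\tfrac12,\ y_i\varphi_l(u_i)>0\},
\]
and then
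\[
\sigma_l=\varphi_l\,du-\sum_{i\in\text{batch }l}c_i\delta_{u_i},\qquad\varphi_{l+1}\,du=\Pi_{j_l}\sigma_l .
\]
Condition on $\varphi$ and on the earlier batches. Then $\sigma_l$ is centered, and $\E\sum c_i^2=2\|\varphi_l\|_2^2/M_l$. Since $\|\Pi_j\delta_u\|_2^2=D_j$ and $\|(1-\Pi_j)\delta_u\|_K^2=T_{j+1}$, we get
\[
\E\|\varphi_{l+1}\|_2^2\le\tfrac1{16}\,\E\|\varphi_l\|_2^2,\qquad\E\|(1-\Pi_{j_l})\sigma_l\|_K^2\le C(2^lG)^{1+\theta}\frac\kappa N\,\E\|\varphi_l\|_2^2 .
\]
The second bound also holds for $\sigma_l'=\sum_{i\in\text{batch }l}c_i(\delta_{u_i}-\delta_{x_i})$. Its fluctuation is controlled by \eqref{eq:flat}. Its conditional mean has norm at most $C\Delta\|\varphi_l\|_2$ by Lemma~\ref{lem:trace}, and $\Delta^2\asymp\kappa/N$.

Telescoping gives
\[
\varphi\,du-\sum_ic_i\delta_{x_i}=\sum_{l\le J}\big[(1-\Pi_{j_l})\sigma_l+\sigma_l'\big]+\varphi_{J+1}\,du .
\]
The bounds on the bracketed terms decay geometrically in $l$, so Minkowski's inequality gives the required estimate for their sum. On $\cG$, we finally add the mass $\int\varphi_{J+1}\,du$ to the coefficient of a core point whose label has the same sign. The remaining error has zero mass and norm at most $C\|\varphi_{J+1}\|_2$. It is negligible, since $16^{-J}\le C(G/N)^4\le C\kappa/N$.
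\end{proof}

\begin{lemma}\label{lem:close}
The SVC solution $f$ and its dual variables satisfy
\[
\E\Big[\1_\cG\Big(\|f-\tilde f\|^2+\sum_{i\ \mathrm{far}}\alpha_is_i\Big)\Big]\le Cq^{1.3}\,\frac N\kappa .
\]
\end{lemma}

\begin{proof}
\emph{(i) An exact identity.} We have $g+r=\sum_ia_iL_{u_i}+N\sum_\gamma\eta_\gamma\int\bar w_\gamma(u)L_u\,du$. Also $\kappa\langle F,e\rangle=p\,\E_x[b(x)(e(x)-e(u))]$. Using \eqref{eq:repro} and $\sum_\gamma\eta_\gamma w_\gamma=g$, we obtain for every $e\in\cH$
\begin{equation}\label{eq:EL}
\kappa\langle\tilde f,e\rangle=\sum_ia_ie(x_i)-\int e\,d\mu_0+N\sum_\gamma\int\varphi_\gamma\,e\,du ,
\end{equation}
where
\[
\mu_0=\sum_ia_i(\delta_{x_i}-\delta_{u_i})-p\,\E_x[b(x)(\delta_x-\delta_u)],\qquad\varphi_\gamma=\eta_\gamma(\bar w_\gamma-w_\gamma)-r_\gamma .
\]

\emph{(ii) The measure $\mu_0$.} Center the contribution of each group conditionally on the other groups. By \eqref{eq:flat}, the sum of the centered parts has mean squared norm at most $CGNd^{-10}\kappa$. What remains acts on $e$ as
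\[
\sum_\gamma\eta_\gamma N\int du\int_0^{3/2}ds\ \frac12\sum_{y=\pm1}\big(-\bar w_\gamma\1_{s<1}+R_\gamma\big)\big(e(x)-e(u)\big),\qquad|R_\gamma|\le|\bar w_\gamma|\,\1_{|s-1|\le|\bar w_\gamma|}.
\]
The term $-\bar w_\gamma\1_{s<1}$ does not depend on $y$. By the second bound of Lemma~\ref{lem:trace}, it contributes at most $CN\Delta^2\|e\|$. By the first bound and Cauchy--Schwarz, $R_\gamma$ contributes at most $C\eta_\gamma N\Delta\|e\|(\int|\bar w_\gamma|^3du)^{1/2}$. Since $N^2\Delta^2\asymp N\kappa$, \eqref{eq:w} gives $\E\|\mu_0\|_K^2\le CN\kappa q^{3/2}$.

\emph{(iii) The functions $\varphi_\gamma$.} Each $\varphi_\gamma$ is independent of $I_{\gamma+1}$. By \eqref{eq:w} and Lemma~\ref{lem:mom}(a), $\E\|\varphi_\gamma\|_2^2\le Cq^2/G$. Apply Lemma~\ref{lem:quad} to each $N\varphi_\gamma$. The total error has mean squared norm at most $CN\kappa G^{2+\theta}q^2\le CN\kappa q^{1.3}$. So, on $\cG$, \eqref{eq:EL} becomes
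\begin{equation}\label{eq:EL2}
\kappa\langle\tilde f,e\rangle=\sum_i(a_i+c_i)e(x_i)+\int e\,d\mu,\qquad\E[\1_\cG\|\mu\|_K^2]\le CN\kappa q^{1.3},
\end{equation}
where $y_i(a_i+c_i)\ge0$ and $c_i$ vanishes off the core.

\emph{(iv) Comparison.} Let $\hat f=\tilde f+\chi$, with $\chi$ from Lemma~\ref{lem:corr}, and let $e=f-\hat f$. The function $\hat f$ satisfies all the margin constraints, with equality wherever $a_i+c_i\ne0$. So every term of the sum in \eqref{eq:EL2} is nonnegative. Hence $\langle\hat f,e\rangle\ge-X\|e\|$, where $X=\|\mu\|_K/\kappa+\|\chi\|$. On the other hand,
\[
\langle f,e\rangle=\sum_i\alpha_i\big(1-y_i\hat f(x_i)\big)\le-\frac18\sum_{i\ \mathrm{far}}\alpha_is_i .
\]
Subtracting gives $\|e\|^2+\frac18\sum_{\mathrm{far}}\alpha_is_i\le X\|e\|$. Thus $\|e\|\le X$, and the left side is at most $X^2$. Finally $\|f-\tilde f\|\le2X$, and $\E[\1_\cG X^2]\le Cq^{1.3}N/\kappa$.
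\end{proof}

\section{Proof of Theorem~\ref{th:main}}

\subsection{Near test points}

A class of real functions \emph{$\varepsilon$-shatters} points $x_1,\dots,x_m$ if there are levels $z_i$ with the following property. For every subset of indices, some function of the class is at most $z_i$ at the points of the subset, and at least $z_i+\varepsilon$ at the others. Let $\mathrm{vc}(\varepsilon)$ be the largest such $m$. Theorem~1 of \cite{MV} states that a class bounded by $1$ has $L^2$ covering numbers at scale $\varepsilon\in(0,1)$ at most $(2/\varepsilon)^{C\,\mathrm{vc}(c\varepsilon)}$, for every probability measure and with absolute constants.

\begin{lemma}\label{lem:near}
For every near point $x$, $\ \E\min\big(1,|f(x)-ys-g(u)|\big)\le Cq^{0.6}$.
\end{lemma}

\begin{proof}
\emph{(i) Shattering.} For $q^{0.65}\le R\le1$, consider the functions
\[
x\mapsto\Phi_e(x)=\min\big(1,(-y\,e(x))_+\big),\qquad\|e\|^2\le R^2N/\kappa,
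\]
on the core region. Suppose that they $\varepsilon$-shatter $m$ points, with $\varepsilon\le1$. Taking half-differences, for every sign pattern $\sigma$ we find $e$ in the ball with $\sigma_ie(x_i)\ge\varepsilon/2$ for all $i$. Hence every vector $c$ of zero sum satisfies
\[
\frac\varepsilon2\sum_i|c_i|\le R\sqrt{N/\kappa}\ \Big\|\sum_ic_i\delta_{x_i}\Big\|_K .
\]
Take $P$ from Lemma~\ref{lem:rank} with $M=NR^2$, and $c=P\sigma$ with uniformly random signs $\sigma$. Since $\sum|c_i|\ge\sigma\cdot P\sigma$, averaging gives $\frac\varepsilon2(m-M)\le CR^{1-\theta}\sqrt{Nm}$. Therefore $\mathrm{vc}(\varepsilon)\le CNR^{2-2\theta}\varepsilon^{-2}$.

\emph{(ii) Uniform deviation.} Condition on the set of core indices, and suppose that its size $n$ is at least $N/8$, as it is on $\cG$. The core points are then independent, with the law $\P_0$ of $x$ given $s\le\frac12$. Let $Z_R$ be the supremum, over the class above, of the $\P_0$-mean minus the empirical mean. Symmetrization, Dudley's bound truncated at scale $R$, and the theorem of \cite{MV} give
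\[
\E Z_R\le CR+\frac C{\sqrt n}\int_R^1\sqrt{NR^{2-2\theta}\varepsilon^{-2}\log(2/\varepsilon)}\,d\varepsilon\le CR^{0.95}.
\]
By the Efron--Stein inequality, $\E|Z_R-\E Z_R|\le n^{-1/2}$.

\emph{(iii) Application to $e=f-\tilde f$.} At core training points, $\Phi_e(x_i)\le|\rho_i|$. Let $\hat R$ be the smallest number of the form $2^jq^{0.65}$, $j\ge0$, with $\|e\|^2\le\hat R^2N/\kappa$. By Lemma~\ref{lem:close}, $\E[\1_\cG\hat R]\le Cq^{0.65}$. On $\cG$,
\[
\int\Phi_e\,d\P_0\le\frac8N\sum_{i\ \mathrm{core}}|\rho_i|+C\hat R^{0.95}+\sum_R|Z_R-\E Z_R| .
\]
The last sum runs over the $O(\log d)$ admissible values $R\le1$, and the inequality is trivial if $\hat R>1$. With Lemma~\ref{lem:mom}(b), this gives $\E\int\Phi_e\,d\P_0\le Cq^{0.6}$.

By Lemma~\ref{lem:trace}, $\|e_t-e_0\|_2\le C\Delta\|e\|\le C\hat R$ at every near height. Under $\P_0$, the label is a fair sign independent of $u$. Hence $\E\int\min(1,|e_t(u)|)\,du\le Cq^{0.6}$, first for $t=0$ and then at every near height.

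Finally, $\tilde f(x)-ys-g(u)$ has $L^2$ norm at most $Cq^{5/6}$, by Lemma~\ref{lem:F}, \eqref{eq:Lnear} and Lemma~\ref{lem:mom}(a). This proves the claim on average over $u$. By rotation invariance, it holds for each $u$.
\end{proof}

The variable $g(u)$ is a sum of independent symmetric terms $X_i$, with total variance exactly $q/3$. The Wasserstein-1 distance of such a sum to the centered Gaussian of the same variance is at most $C\sum\E|X_i|^3/\sum\E X_i^2$ \cite{CGS}. By Lemma~\ref{lem:third}, this is at most $Cd^{-10}/q\le Cq$. Points with $|t|\le8\Delta$ are near and satisfy $t/\Delta=ys+O(1/d)$. This proves the second statement of Theorem~\ref{th:main}.

For a near test point, write $yf(x)=s+yg(u)+\mathcal R$. The events $\{yf(x)\le0\}$ and $\{s+yg(u)\le0\}$ can differ only if $|\mathcal R|\ge|s+yg(u)|$. We integrate the probability of this over $s\in[0,8]$.
\begin{itemize}
\item For $s\le q^{0.48}$, either $|s+yg|\le q^{0.54}$ or $|\mathcal R|\ge q^{0.54}$. By Lemma~\ref{lem:near}, the contribution is at most $2q^{0.54}+Cq^{0.48+0.6-0.54}\le Cq^{0.54}$.
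\item For $s>q^{0.48}$, either $|g|\ge s/2$ or $|\mathcal R|\ge s/2$. The probability is at most $C(q^3s^{-6}+q^{0.6}s^{-1})$, and the contribution is at most $Cq^{0.6}\log(1/q)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:nearerr}
\P\big(yf(x)\le0,\ x\text{ near}\big)=\frac Np\Big(\E\min(8,g_+)+O(q^{0.54})\Big)=\frac Np\Big(\sqrt{\frac q{6\pi}}+O(q^{0.54})\Big).
\end{equation}

\subsection{Far test points}

Let $f^{-i}$ be the classifier trained without $x_i$. Call $i$ a \emph{mistake} if $y_if^{-i}(x_i)\le0$.

\begin{lemma}\label{lem:far}
The expected number of far mistakes is at most $CNq$.
\end{lemma}

\begin{proof}
The event $\cG^c$ contributes at most $C/p$, so we work on $\cG$.

\emph{(i) A function attached to each mistake.} Let $i$ be a mistake and $e=f-f^{-i}$, so that $y_ie(x_i)\ge1$. Since $f$ is feasible for the reduced problem, $\langle f^{-i},e\rangle\ge0$. If $l\ne i$ and $\alpha_l>0$, then $y_le(x_l)\le0$. Hence
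\[
\|e\|^2\le\langle f,e\rangle=\alpha_i|e(x_i)|-\sum_{l\ne i}\alpha_l|e(x_l)| .
\]
The function $\psi_i=e/e(x_i)$ thus satisfies
\begin{equation}\label{eq:psi}
\psi_i(x_i)=1,\qquad\|\psi_i\|^2\le\alpha_i,\qquad\sum_{l\ne i}\alpha_l|\psi_i(x_l)|\le\alpha_i .
\end{equation}
This implies $\alpha_i\ge c$. Indeed, the oscillation of a function of $\cH$ is at most $C$ times its norm. If $\alpha_i$ is small, then $\psi_i\ge\frac12$ everywhere, and so $3\alpha_i\ge\sum_l\alpha_l=\|f\|^2\ge c$.

\emph{(ii) Few mistakes have small dual variables.} For $S\in\{8,16,\dots\}$ and $a\in2^{\mathbb Z}$, consider the class of mistakes with $S<s_i\le2S$ and $a<\kappa\alpha_i\le2a$. Let $m$ be its size, and suppose that $m\ge36$. By \eqref{eq:psi}, the matrix $H=(\psi_i(x_l))$ indexed by this class has unit diagonal, and its rows have $\ell^1$ norm at most $3$. Take $P$ from Lemma~\ref{lem:rank} with $M=\min(m/36,N)$. By Cauchy--Schwarz,
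\[
m=\operatorname{tr}H(I-P)+\operatorname{tr}HP\le3\sqrt{mM}+\Big(\sum_i\|\psi_i\|^2\Big)^{1/2}\Big(Cm\kappa\big[(N/M)^\theta+S^{1/2}\big]\Big)^{1/2}.
\]
The first term is at most $m/2$, and $\sum_i\|\psi_i\|^2\le2ma/\kappa$. So $a[(N/M)^\theta+S^{1/2}]\ge c$. Since $q$ is small, every class with $a\le q^{0.1}S^{-1/2}$ therefore has size at most $36+CN(Ca)^{1/\theta}$.

\emph{(iii) Summation.} Only $O(\log^2p)$ of these classes are nonempty, because $S\le p$ and $a\ge c\kappa$. As $1/\theta\ge50$, together they contain at most $C\log^2p+CNq^5\le CNq$ mistakes. Every other far mistake has $\kappa\alpha_is_i\ge q^{0.1}$. By Lemma~\ref{lem:close}, the expected number of those is at most $CNq^{1.2}$.
\end{proof}

Apply Lemma~\ref{lem:far} to a sample of size $p+1$, and denote its parameters by primes. From \eqref{eq:sc}, $\frac p{p+1}\Delta\le\Delta'\le\Delta$. So $N'\asymp N$ and $q'\asymp q$, and a point that is far for $p$ is also far for $p+1$. By exchangeability,
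\[
\P\big(yf(x)\le0,\ x\text{ far}\big)\le C\,\frac Np\,q .
\]
Adding this to \eqref{eq:nearerr} gives $\epsilon=\frac Np\sqrt{q/6\pi}\,(1+O(q^{0.04}))$, which is \eqref{eq:main}.\qed

\section{Proofs of Theorems~\ref{th:exp} and~\ref{th:reg}}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
For large $A$, Theorem~\ref{th:main} gives $\epsilon\asymp\sqrt q\,N/p$. By Lemma~\ref{lem:spec}(a), $\kappa N^{\xi/(d-1)}\asymp\iota^\nu$. So \eqref{eq:cubic} becomes $N^{3+\xi/(d-1)}\asymp d\,\iota^\nu p^2$. Since $d^{O(1/d)}\asymp1$, this gives
\[
\epsilon\asymp\sqrt q\,(d\,\iota^\nu)^{1/3}\,p^{-\beta}.
\]
Both $q$ and $\iota$ lie between $c/d$ and $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
\emph{(i) The parameter $\kappa$.} We have $\iota\to0$. The eigenvalue $\lambda_j$ is a nonnegative combination of the $h_m$ with $m\ge j$. So (K$^+$) gives $\lambda_j\simeq h_\infty\Gamma(1-\nu)\nu^{-1}\lambda_j^0$, uniformly over $j\ge k/2$. Next, $|\zeta\tau_j-\lambda_j|\le2\zeta\tau_j^2$ for $j>k$, and $D_k\le CN_2$. Hence $\kappa=T_{k+1}+O(q\kappa)$, and \eqref{eq:tel} gives
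\begin{equation}\label{eq:kap}
\kappa\simeq\frac{h_\infty}\nu\,k^{-\nu}\Big(1+\frac kd\Big)^{-\nu}.
\end{equation}

\emph{(ii) The parameter $q$.} By definition,
\[
q=\frac1N+\frac1\kappa\sum_{j\ge1}B_j\lambda_j\,\Psi\Big(\log\frac{\lambda_j}\zeta\Big).
\]
Let $J=\lceil\iota^{-1/4}(1+k/d)\rceil$, so that $J/k\to0$ and $J^2d/(k(k+d))\to0$. Uniformly over $|j-k|\le J$,
\[
\frac{B_j\lambda_j}\kappa\simeq\frac{\nu(2k+d)}{k(k+d)},\qquad\log\frac{\lambda_j}{\lambda_k}=-(j-k)\omega+o(1).
\]
The degrees below $k-J$ contribute at most $D_{k-J}/N$ to $q$. Those above $k+J$ contribute at most $\frac C{k\zeta}\sum_{j>k+J}\lambda_j$. By \eqref{eq:tel}, \eqref{eq:D}, \eqref{eq:upper} and Lemma~\ref{lem:spec}(b), both are at most $Cq\exp(-c\iota^{-1/4})$. The terms $|j|>J$ of the series $\Theta$ are also relatively negligible, because $0\le\log(\lambda_k/\zeta)\le\omega+o(1)$ and $(J-2)\omega\to\infty$. As $\log\Psi$ is Lipschitz,
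\begin{equation}\label{eq:q}
q\simeq\frac{\nu(2k+d)}{k(k+d)\,\omega}\,\Theta .
\end{equation}
Theorem~\ref{th:main} and \eqref{eq:cubic} give $\epsilon\simeq\sqrt{q/6\pi}\,(12d\kappa/(\pi h_1p))^{1/3}$. Inserting \eqref{eq:kap} and \eqref{eq:q} proves \eqref{eq:closed}.

\emph{(iii) The three regimes.} By \eqref{eq:cubic}, \eqref{eq:D} and Lemma~\ref{lem:spec}(a),
\[
\tfrac23\log p=\log\binom{k+d-1}{d-1}+O\big(\log(k+d)\big).
\]
By Stirling's formula, $k/d$ tends to $0$, $z$ and $\infty$ in the three regimes. This proves statement (ii).

If $k/d\to0$, then $\omega\to\infty$. Only the terms of $\Theta$ that correspond to the degrees $k$ and $k+1$ survive, so $q\simeq\frac\nu k\sum_{j\in\{k,k+1\}}\lambda_j\zeta/(\lambda_j+\zeta)^2$. By \eqref{eq:sc}, $\epsilon^2\simeq2d\zeta q/(\pi^2h_1)$. This proves statement (i).

If $k/d\to\infty$, then $\omega\simeq d/k$, and $\Theta\to1$ by \eqref{eq:poisson}. So $q\simeq\xi/d$. Also $N^{1/(d-1)}\simeq ek/d$, by Lemma~\ref{lem:spec}(a), \eqref{eq:D} and Stirling's formula. Then \eqref{eq:cubic} and \eqref{eq:kap} give
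\[
N^{3+\xi/(d-1)}\simeq\frac{24\,e^\xi h_\infty}{\pi\xi h_1}\,d^{1-\xi/2}\,p^2 .
\]
Solving for $N$ and using $\epsilon\simeq\frac Np\sqrt{\xi/(6\pi d)}$ proves statement (iii).
\end{proof}

\end{document}
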